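# Short proofs of the minimum-cost ordering rules for two-part selective assembly

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give short, self-contained proofs of the two theorems of Weber (2025) on ordering two types of parts, at positive unit costs, for a selective assembly system with finitely many matching classes. The optimality conditions under the normal approximation, with one misprint corrected, follow from a single pointwise inequality. The closed-form solution of the envelope problem follows from the monotonicity of a fraction in one variable. Both proofs cover every positive output target and all positive class probabilities and weights. Neither needs a separation theorem, the Lagrange multiplier rule, or stochastic dominance. As a by-product, we bound the relative error of the envelope approximation whenever the envelope output exceeds the sum of the class weights.

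**KEYWORDS** Cost minimization; envelope approximation; selective assembly

## 1. Introduction

In selective assembly, imprecise parts are sorted into classes and joined only with counterparts from the corresponding class. A watchmaker, for example, grades hairsprings and balance wheels before pairing them. Because the class counts are random, some parts find no partner, and the firm must decide how many of each type to buy in order to reach an expected output at least cost.

For two part types, Weber (2025) answers this question with two theorems. His Theorem 1 gives necessary optimality conditions when the class counts are approximated by normal variables. His Theorem 2 solves in closed form the "envelope" problem, in which the counts are replaced by their means. This article reproves both under the original hypotheses. The first is proved with a misprint corrected, since its printed form is false (cf. Remark 1).

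Each proof rests on one observation. For Theorem 1, the minimum of two counts is at most whichever count a threshold rule selects. Taking expectations gives the formula for expected output together with a tangent upper bound, from which the marginal products can be read off. For Theorem 2, the cost per unit of output depends only on the input ratio $r$. Between breakpoints it is a positive multiple of $(\gamma+r)/(s+r)$, where $\gamma$ is the cost ratio and $s$ is the absolute slope of the iso-output contour. It therefore falls exactly as long as $s<\gamma$.

### 1.1. Literature

Selective assembly is described by Buckingham (1921), and the design of the classes is studied by Mease *et al.* (2004) and Weber (2021), among others. We take the classes as given. Weber (2022) treats the ordering problem for two classes, and Weber (2025) for any finite number. The model, both theorems, and the rescaled order in Section 3.5 are his.

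For a general number of classes, the only earlier proofs we know are those in Weber (2025). There, Theorem 1 is obtained from an evaluation of the expected output, a monotonicity lemma based on stochastic dominance, the Lagrange multiplier rule, and a differentiation in which the derivatives of the normal distribution function and density must be computed and cancelled. Here, Lemma 1 replaces both the evaluation and the cancellation, and the monotonicity lemma and the multiplier rule are not needed. Theorem 2 is obtained there from concavity, a polygonal description of the feasible set, and the Hahn–Banach theorem. Our proof uses none of these.

The tools we use are classical. The expected extremum of two normal variables was computed by Clark (1961). Differentiating with an optimal threshold held fixed is the usual envelope-theorem argument; see Milgrom and Segal (2002). The passage between a normalized linear problem and a ratio is standard in fractional programming (Charnes and Cooper, 1962), and the resulting rule resembles the newsvendor's critical fractile (Arrow *et al.*, 1951). Our contribution is to use these ideas to shorten the proofs. No result from these sources is assumed.

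## 2. Model

### 2.1. Matching classes and normal approximation

There are two part types, $i\in\{1,2\}$, and $M\ge2$ matching classes (or "grades"), $m\in\mathcal M=\{1,\dots,M\}$. A type-$i$ part falls into class $m$ with probability $p_{i,m}\in(0,1)$, where $\sum_m p_{i,m}=1$. The firm orders $\boldsymbol x=(x_1,x_2)\in\mathbb R^2_+$.

Under the normal approximation, the number $X_{i,m}$ of type-$i$ parts in class $m$ is normal, with mean $\mu_{i,m}=p_{i,m}x_i$ and variance $p_{i,m}(1-p_{i,m})x_i$. The two types are independent. Hence $X_{2,m}-X_{1,m}$ is normal, with mean and standard deviation

$$
\delta_m=\mu_{2,m}-\mu_{1,m},\qquad
\sigma_m=\sqrt{p_{1,m}(1-p_{1,m})x_1+p_{2,m}(1-p_{2,m})x_2}.
$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 2.2. Expected output

Each grade-$m$ assembly has a weight $\eta_m>0$, so the expected output is

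$$
F(\boldsymbol x)=\sum_{m\in\mathcal M}\eta_mF_m(\boldsymbol x),\qquad
F_m(\boldsymbol x)=\mathbb E\big[\min\{X_{1,m},X_{2,m}\}\big]\le\min\{\mu_{1,m},\mu_{2,m}\}. \tag{1}
$$

**Lemma 1 (Threshold bound).** *For any $\boldsymbol x\in\mathbb R^2_+\setminus\{0\}$, $m\in\mathcal M$, and $z\in\mathbb R$,*

$$
F_m(\boldsymbol x)\le\Phi(z)\,\mu_{1,m}+(1-\Phi(z))\,\mu_{2,m}-\phi(z)\,\sigma_m, \tag{2}
$$

*with equality for $z=\delta_m/\sigma_m$.*

The equality case is the known formula for expected output. It shows that $F$ is smooth on $\mathbb R^2_{++}$ and continuous on $\mathbb R^2_+$, with $F(0)=0$. The inequality is what shortens the later arguments. We abbreviate $\Phi_m=\Phi(\delta_m/\sigma_m)$ and $\phi_m=\phi(\delta_m/\sigma_m)$.

## 3. Minimum-cost selective matching

### 3.1. Problem statement

Given unit costs $\mathbf c=(c_1,c_2)\in\mathbb R^2_{++}$ with ratio $\gamma=c_1/c_2$, and a target $q>0$, the selective matching problem is

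$$
C(q)=\min_{\boldsymbol x\in\mathbb R^2_+}\{\mathbf c\cdot\boldsymbol x\},\quad\text{subject to: } F(\boldsymbol x)\ge q. \tag{$*$}
$$

By Lemma 1, $F(t,t)\ge t\sum_m\eta_m\min\{p_{1,m},p_{2,m}\}-O(\sqrt t)$ as $t\to\infty$. The feasible set is therefore nonempty. It is also closed, and the cost has compact sublevel sets, so a solution exists.

### 3.2. Optimal input

**Theorem 1** (Weber, 2025, with a misprint corrected). *For any $q>0$, every solution $\boldsymbol x^*$ of $(*)$ satisfies*

$$
F(\boldsymbol x^*)=q \tag{3}
$$

*and, with all terms evaluated at $\boldsymbol x^*$,*

$$
\frac{\sum_{m\in\mathcal M}\eta_m\,p_{1,m}\left(\Phi_m-\frac{1-p_{1,m}}{2\sigma_m}\,\phi_m\right)}
{\sum_{m\in\mathcal M}\eta_m\,p_{2,m}\left(1-\Phi_m-\frac{1-p_{2,m}}{2\sigma_m}\,\phi_m\right)}=\gamma. \tag{4}
$$

*The numerator and denominator are the marginal products $\partial F/\partial x_1$ and $\partial F/\partial x_2$, and both are positive.*

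**Remark 1 (The misprint).** Equation (8) of Weber (2025) omits the two factors $\sigma_m$ in (4), although the derivatives in his appendix contain them. They are needed. Take $M=2$, $p_{i,m}\equiv1/2$, $\eta_m\equiv1$, $\gamma\ne1$, and $q>2$. Then (4) reads

$$
\Phi_1-\gamma(1-\Phi_1)=(1-\gamma)\phi_1/(4\sigma_1),
$$

so the printed version can hold only if $\sigma_1=1$. But (1) gives $x_1^*,x_2^*\ge q$, whence $\sigma_1^2=(x_1^*+x_2^*)/4>1$.

**Remark 2 (Monotonicity).** The original proof invokes monotonicity of each $F_m$ on $\mathbb R^2_+$. Under the normal approximation this can fail, since $F_m(x_1,0)=\mathbb E[\min\{X_{1,m},0\}]<0=F_m(0,0)$ for $x_1>0$. Our proof does not use it.

### 3.3. Envelope approximation

Replacing the counts by their means gives the envelope output

$$
\bar F(\boldsymbol x)=\sum_{m\in\mathcal M}\eta_m\min\{p_{1,m}x_1,\;p_{2,m}x_2\}.
$$

By (1), $F\le\bar F$. The next estimate plays no part in the proof of either theorem, but it explains why $\bar F$ is a useful substitute for $F$. Let $H=\sum_m\eta_m$.

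**Lemma 2 (Relative approximation).** *If $\boldsymbol x\in\mathbb R^2_+$ and $\bar F(\boldsymbol x)>H$, then $F(\boldsymbol x)>0$ and*

$$
0\le\frac{\bar F(\boldsymbol x)-F(\boldsymbol x)}{F(\boldsymbol x)}\le\frac1{\sqrt{\bar F(\boldsymbol x)/H}-1}.
$$

The relative error is thus at most $\varepsilon>0$ once $\bar F(\boldsymbol x)\ge H(1+1/\varepsilon)^2$. This recovers the $O(\varepsilon^{-2})$ threshold in Lemma 5 of Weber (2025), with a constant that does not depend on the class probabilities.

### 3.4. Envelope optimization

The envelope optimization problem is

$$
\bar C(q)=\min_{\boldsymbol x\in\mathbb R^2_+}\{\mathbf c\cdot\boldsymbol x\},\quad\text{subject to: } \bar F(\boldsymbol x)\ge q. \tag{$**$}
$$

Let $\rho_1<\dots<\rho_L$ be the distinct values of $p_{1,m}/p_{2,m}$. Let $\hat\eta_\ell>0$ be the sum of $\eta_mp_{2,m}$ over the grades with $p_{1,m}/p_{2,m}=\rho_\ell$. Then

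$$
\bar F(\boldsymbol x)=\sum_{k=1}^L\hat\eta_k\min\{\rho_kx_1,\;x_2\}. \tag{5}
$$

The vertices of the unit-output contour and the absolute slopes between them are

$$
\bar{\boldsymbol\xi}^\ell=\frac{(1,\rho_\ell)}{\sum_{k=1}^L\hat\eta_k\min\{\rho_k,\rho_\ell\}}\quad(1\le\ell\le L),\qquad
s_\ell=\frac{\bar\xi_2^\ell-\bar\xi_2^{\ell-1}}{\bar\xi_1^{\ell-1}-\bar\xi_1^\ell}\quad(2\le\ell\le L),
$$

and we set $s_1=0$.

**Theorem 2** (Weber, 2025). *The slopes satisfy $0=s_1<\dots<s_L$. For any $q>0$, problem $(**)$ is solved by*

$$
\bar{\boldsymbol x}^*(q)=q\,\bar{\boldsymbol\xi}^{\ell^*},\qquad\text{where }\ \ell^*=\max\{\ell\in\{1,\dots,L\}:s_\ell<\gamma\}.
$$

**Remark 3 (Slopes and ties).** The proof shows that

$$
s_\ell=\frac{\sum_{k<\ell}\hat\eta_k\rho_k}{\sum_{k\ge\ell}\hat\eta_k}, \tag{6}
$$

so $\ell^*$ can be found without computing any vertex. Its equality case also identifies all solutions. The solution is unique unless $\ell^*<L$ and $s_{\ell^*+1}=\gamma$. In that case the solutions form the segment from $q\bar{\boldsymbol\xi}^{\ell^*}$ to $q\bar{\boldsymbol\xi}^{\ell^*+1}$.

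### 3.5. Approximate solution

To meet the original target, Weber (2025) rescales the envelope solution to

$$
\hat{\boldsymbol x}^*(q)=\frac{q}{F(\bar{\boldsymbol x}^*(q))}\,\bar{\boldsymbol x}^*(q),
$$

which costs $\hat C(q)=\mathbf c\cdot\hat{\boldsymbol x}^*(q)$.

**Lemma 3 (Relative cost overage).** *For $q>H$, the order $\hat{\boldsymbol x}^*(q)$ is feasible in $(*)$, and*

$$
0\le\frac{\hat C(q)-C(q)}{C(q)}\le\frac1{\sqrt{q/H}-1}.
$$

This is the rate $O(q^{-1/2})$ of his Lemma 6, with a different constant and a restricted range of $q$. Some restriction is necessary, because Lemma 1 gives $F(\bar{\boldsymbol x}^*(q))<0$ for small $q$.

## 4. Application

Consider Example 1 of Weber (2025), with unit weights and

$$
\mathbf p_1=(0.4,0.2,0.1,0.1,0.2),\qquad\mathbf p_2=(0.2,0.1,0.1,0.2,0.4).
$$

Here $(\rho_\ell)=(1/2,1,2)$ and $(\hat\eta_\ell)=(0.6,0.1,0.3)$, so (6) gives $(s_\ell)=(0,3/4,4/3)$. Theorem 2 then solves $(**)$ for every cost ratio:

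$$
\bar{\boldsymbol x}^*(q)=
\begin{cases}
(2q,\;q), & \text{if } \gamma\le3/4,\\
(10q/7,\;10q/7), & \text{if } 3/4<\gamma\le4/3,\\
(q,\;2q), & \text{if } \gamma>4/3.
\end{cases}
$$

In the first case the cheaper type-1 part acts as a buffer, since its mean count is at least that of type 2 in every grade. For any system with $L\ge2$, the order $\bar{\boldsymbol x}^*(q)$ has this property exactly when $\gamma\le s_2=\hat\eta_1\rho_1/\sum_{k\ge2}\hat\eta_k$.

## 5. Conclusion

For two part types, the optimality conditions follow from one threshold inequality, and the envelope solution follows from the monotonicity of one fraction.

The restriction to two types is essential for the closed form. Section 3.7 of Weber (2025) states that, with more types, the envelope problem is still solved by an order that equalizes all mean counts in some grade. This need not hold. Take $\mathbf p_1=(1/4,3/4)$, $\mathbf p_2=(1/2,1/2)$, and $\mathbf p_3=(3/4,1/4)$, with unit weights, unit costs, and $q=1$. The two equalizing orders, $(3,3/2,1)$ and $(1,3/2,3)$, each cost $11/2$. The order $(2,1,2)$ also has envelope output $1$, but costs only $5$.

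## Appendix: Proofs

**Proof of Lemma 1.** Write $X_{1,m}-X_{2,m}=\sigma_mZ-\delta_m$, with $Z$ standard normal. For every realization,

$$
\min\{X_{1,m},X_{2,m}\}\le X_{2,m}+(\sigma_mZ-\delta_m)\mathbf 1_{\{Z\le z\}},
$$

because the right-hand side is one of the two counts. For $z=\delta_m/\sigma_m$ it is the smaller one. Now take expectations, using $\mathbb E[Z\mathbf 1_{\{Z\le z\}}]=-\phi(z)$. □

**Proof of Theorem 1.** By (1), $F\le0$ on the axes, so $\boldsymbol x^*\in\mathbb R^2_{++}$. No input $\boldsymbol y$ with $\mathbf c\cdot\boldsymbol y\le C(q)$ has $F(\boldsymbol y)>q$, since a slightly smaller multiple of $\boldsymbol y$ would then be feasible and cheaper than $\boldsymbol x^*$. This proves (3). It also shows that $\boldsymbol x^*$ maximizes $F$ on its iso-cost line, so $\nabla F(\boldsymbol x^*)=\kappa\,\mathbf c$ for some $\kappa\in\mathbb R$.

Hold the numbers $\Phi_m$ and $\phi_m$ fixed at their values at $\boldsymbol x^*$, and set

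$$
G(\boldsymbol y)=\sum_{m\in\mathcal M}\eta_m\big(\Phi_m\,p_{1,m}y_1+(1-\Phi_m)\,p_{2,m}y_2-\phi_m\,\sigma_m(\boldsymbol y)\big).
$$

By Lemma 1, $G\ge F$ on $\mathbb R^2_{++}$, with equality at $\boldsymbol x^*$. Hence $\nabla G(\boldsymbol x^*)=\nabla F(\boldsymbol x^*)=\kappa\,\mathbf c$. Since $\partial\sigma_m/\partial y_i=p_{i,m}(1-p_{i,m})/(2\sigma_m)$, the components of this gradient are the numerator and denominator in (4).

It remains to check that $\kappa>0$. As $\sigma_m(t\boldsymbol x^*)=\sqrt t\,\sigma_m(\boldsymbol x^*)$, we have

$$
\kappa\,C(q)=\frac{d}{dt}G(t\boldsymbol x^*)\Big|_{t=1}=q+\frac12\sum_{m\in\mathcal M}\eta_m\phi_m\sigma_m(\boldsymbol x^*)>0.\qquad\square
$$

**Proof of Lemma 2.** Let $a_m=\min\{\mu_{1,m},\mu_{2,m}\}$ and $z_m=|\delta_m|/\sigma_m$. Then

$$
\sigma_m^2\le\mu_{1,m}+\mu_{2,m}=2a_m+z_m\sigma_m,
$$

so $\sigma_m\le\sqrt{2a_m}+z_m$. Since $\phi\le1/\sqrt{2\pi}$ and $z\phi(z)\le\phi(1)<1/4$, the equality case of Lemma 1 gives

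$$
a_m-F_m\le\phi(z_m)\,\sigma_m\le\sqrt{a_m/\pi}+1/4.
$$

Sum with weights $\eta_m$, and use the Cauchy–Schwarz inequality and $H<\bar F$:

$$
0\le\bar F-F\le\sqrt{H\bar F/\pi}+H/4\le\sqrt{H\bar F}.
$$

Thus $F\ge\bar F-\sqrt{H\bar F}>0$, and dividing the two bounds proves the claim. □

**Proof of Theorem 2.** Put $f(r)=\bar F(1,r)$ and $\rho_0=0$. By (5), for $\rho_{\ell-1}\le r\le\rho_\ell$,

$$
f(r)=A_\ell+B_\ell r,\qquad\text{where }\ A_\ell=\sum_{k<\ell}\hat\eta_k\rho_k,\quad B_\ell=\sum_{k\ge\ell}\hat\eta_k>0.
$$

For $\ell\ge2$, the distinct points $\bar{\boldsymbol\xi}^{\ell-1}$ and $\bar{\boldsymbol\xi}^\ell$ therefore lie on the line $A_\ell x_1+B_\ell x_2=1$. So $s_\ell=A_\ell/B_\ell$, which also holds for $\ell=1$. This ratio increases strictly in $\ell$, because $A_\ell$ increases and $B_\ell$ decreases.

For $r>0$, let $g(r)=(\gamma+r)/f(r)$. On the $\ell$th interval,

$$
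g(r)=\frac1{B_\ell}\cdot\frac{\gamma+r}{s_\ell+r},
$$

which is decreasing if $s_\ell<\gamma$, constant if $s_\ell=\gamma$, and increasing if $s_\ell>\gamma$. For $r\ge\rho_L$, $f$ is constant and $g$ is increasing. Hence $g$ is minimal at $r=\rho_{\ell^*}$.

Any $\boldsymbol x$ feasible in $(**)$ has $x_1,x_2>0$ and $\bar F(\boldsymbol x)=x_1f(x_2/x_1)$, so

$$
\mathbf c\cdot\boldsymbol x=c_2\,g(x_2/x_1)\,\bar F(\boldsymbol x)\ge c_2\,g(\rho_{\ell^*})\,q.
$$

Equality holds at $\boldsymbol x=q\bar{\boldsymbol\xi}^{\ell^*}$, whose input ratio is $\rho_{\ell^*}$ and whose envelope output is $q$. □

**Proof of Lemma 3.** Write $\bar{\boldsymbol x}=\bar{\boldsymbol x}^*(q)$ and $t=q/F(\bar{\boldsymbol x})$. Since $\bar F(\bar{\boldsymbol x})=q>H$, Lemma 2 gives

$$
0\le t-1\le\frac1{\sqrt{q/H}-1}.
$$

Scaling the input by $t$ multiplies the means in (2) by $t$, but multiplies $\sigma_m$ only by $\sqrt t\le t$. Using the threshold $z$ that gives equality at $t\bar{\boldsymbol x}$, we obtain $F_m(t\bar{\boldsymbol x})\ge tF_m(\bar{\boldsymbol x})$. Hence $F(t\bar{\boldsymbol x})\ge q$, so $\hat{\boldsymbol x}^*(q)=t\bar{\boldsymbol x}$ is feasible in $(*)$. Together with $F\le\bar F$, this yields

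$$
\bar C(q)\le C(q)\le\hat C(q)=t\,\bar C(q),
$$

and the relative overage lies between $0$ and $t-1$. □
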